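# The Price of Separating Epistemic from Aleatory Risk in MDPs: A Complexity Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-averse soft-robust (RASR) MDPs account for both an uncertain model (epistemic risk) and random transitions (aleatory risk). The known efficient algorithms use criteria that depend on the posterior only through its mean. We show that this limitation is unavoidable. We classify all monotone continuous criteria when the models are independent across time and the required accuracy is inverse polynomial. A criterion that is indifferent between the two kinds of uncertainty reduces to the mean model. Every other criterion is PSPACE-hard to optimize. If the criterion ever prefers epistemic to aleatory uncertainty, the problem is NEXP-hard, which rules out polynomial-time algorithms unconditionally. We prove matching upper bounds for the standard criteria. Soft-robust CVaR, EVaR, and entropic risk are PSPACE-complete, while the percentile criterion and nested CVaR or EVaR are NEXP-complete. Unless P = PSPACE, the only tractable nesting of two continuous risk measures is entropic risk with equal levels.

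## 1 Introduction

The return of a policy computed from data is uncertain for two reasons. The transition model is unknown, which is *epistemic* uncertainty, and transitions are random even in a known model, which is *aleatory* uncertainty. There are good reasons to treat them differently. When one treatment policy is applied to many patients, for example, aleatory fluctuations average out, but an error in the model affects everyone.

Hau, Petrik, Ghavamzadeh, and Russel [1] proposed the RASR objective, which applies a risk measure to each source. They assume *dynamic* uncertainty, meaning that the models at different time steps are independent. They give efficient algorithms for two cases: the entropic risk measure (ERM) with the same level for both sources, and a single entropic value-at-risk (EVaR) applied to both at once. In each case, they also show that the posterior can be replaced by its mean. Two posteriors with the same mean therefore yield the same policy, however much their spreads differ.

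This raises the question of whether any criterion that tells the two sources apart can be optimized efficiently. Hau et al. suggest that combining different risk attitudes makes the problem harder, but they leave the complexity of soft-robust ERM unspecified and do not solve the nested objective for EVaR. Benyamine et al. [2] recently proved that Bellman equations fail for nearly all measures of epistemic risk. They describe the tractability of the CVaR and ERM models as unknown, and point to state augmentation and gradient methods as alternatives.

Our first contribution, in Section 3, answers the question for all monotone continuous criteria. Each criterion either reduces to the mean model, or is averse to epistemic uncertainty and PSPACE-hard, or is not averse and NEXP-hard. For instance, ERM with epistemic level $\beta$ and aleatory level $\alpha$ is polynomial for $\beta=\alpha$, PSPACE-complete for $\beta>\alpha$, and NEXP-complete for $\beta<\alpha$. The percentile criterion, known to be NP-hard [4], turns out to be NEXP-complete. These bounds hold even when posteriors are independent across state-action pairs and the agent can learn nothing about future transitions.

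Our second contribution, in Section 4, is the method of proof. Two runs of one policy in the same model resemble two provers who share the model but cannot communicate. We use this observation to show that minimizing epistemic variance is PSPACE-hard and maximizing it is NEXP-hard. We then show that every criterion that distinguishes the two sources can be made to measure this variance, without assuming convexity or differentiability. Section 5 discusses related work.

## 2 Preliminaries

We consider MDPs with finite state and action sets, an initial state $s_0$, and a horizon $T$. The total reward $R$ lies in $[0,1]$ on every run. As in [1], we optimize over the set $\Pi_{HR}$ of history-dependent randomized policies.

**Dynamic uncertainty.** The transition kernels $P=(P_0,\dots,P_{T-1})$ are independent random variables. The agent observes states but not $P$. We call $P_t(\cdot\mid s,a)$ a *row*. The rows of each $P_t$ are split into independent blocks, and the distribution of each block is given by a finite list. A single block gives the model of [1], while singleton blocks give independent rows. The *mean model* has kernels $\bar p_t=\mathbb E[P_t]$.

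**Risk measures.** For a risk level $\alpha$ and a confidence level $\beta\in(0,1)$, let

$$
\mathrm{ERM}^\alpha[X]=-\alpha^{-1}\log\mathbb E[e^{-\alpha X}],\qquad \mathrm{ERM}^0=\mathbb E,
$$

$$
\mathrm{CVaR}^\beta[X]=\max_\zeta\Big(\zeta-\frac{\mathbb E(\zeta-X)_+}{1-\beta}\Big),\qquad
\mathrm{EVaR}^\beta[X]=\sup_{\alpha>0}\Big(\mathrm{ERM}^\alpha[X]+\frac{\log(1-\beta)}\alpha\Big).
$$

The value-at-risk $\mathrm{VaR}^\beta[X]$ is the $(1-\beta)$-quantile of $X$.

**Criteria.** Let $\mu^\pi$ be the conditional law of $R$ given $P$ under a policy $\pi$. This is a random probability measure on $[0,1]$. A *criterion* is a real-valued function $\Phi[\mu]$ of the distribution of such a random measure. The main examples are the nested criteria

$$
\Phi[\mu^\pi]=\psi_e\big[\psi_a[R\mid P]\big]. \tag{1}
$$

The RASR objective has $\psi_e=\psi_a$. Soft-robust objectives [5, 6] have $\psi_a=\mathbb E$, and the *percentile criterion* [4] also has $\psi_e=\mathrm{VaR}^\beta$.

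A criterion is *monotone* if $\Phi[\mu]\le\Phi[\mu']$ whenever $\mu'$ almost surely dominates $\mu$ in the first stochastic order. It is *continuous* if it is continuous under convergence in distribution, where measures carry the weak topology. Every nesting of ERM, CVaR, and EVaR has both properties.

Replacing $\mu$ by a conditional expectation $\mathbb E[\mu\mid\mathcal G]$ preserves the overall law of the return, but turns some epistemic uncertainty into aleatory uncertainty. We call $\Phi$ *averse* if

$$
\Phi\big[\mathbb E[\mu\mid\mathcal G]\big]\ \ge\ \Phi[\mu]\qquad\text{for all }\mu\text{ and all }\sigma\text{-algebras }\mathcal G, \tag{2}
$$

and *neutral* if (2) always holds with equality.

**Planning problem.** Fix $\Phi$. An input of $\mathrm{PLAN}(\Phi)$ consists of an uncertain MDP with rational data, a threshold $v$, and an accuracy $\varepsilon$. Both $T$ and $1/\varepsilon$ are written in unary. The task is to distinguish

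$$
\sup_{\pi\in\Pi_{HR}}\Phi[\mu^\pi]\ge v\qquad\text{from}\qquad\sup_{\pi\in\Pi_{HR}}\Phi[\mu^\pi]\le v-\varepsilon .
$$

A polynomial-time algorithm for this problem amounts to a fully polynomial additive approximation scheme, which is the type of guarantee obtained in [1]. Hardness refers to polynomial-time Turing reductions.

## 3 Complexity of RASR Criteria

This section states the classification and its consequences. The proofs are in Appendix A, and the lower bounds rely on Section 4.

### 3.1 The Trichotomy

**Theorem 1 (Trichotomy).** *Let $\Phi$ be monotone and continuous.*

1. *If $\Phi$ is neutral, every policy has the same value as in the mean model.*
2. *If $\Phi$ is averse but not neutral, $\mathrm{PLAN}(\Phi)$ is PSPACE-hard.*
3. *If $\Phi$ is not averse, $\mathrm{PLAN}(\Phi)$ is NEXP-hard.*

*The percentile criterion, although discontinuous, is also NEXP-hard for every $\beta\in(0,1)$. All these lower bounds hold for layered acyclic MDPs with at most one uncertain row per time step.*

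Because $\mathrm P\ne\mathrm{NEXP}$, the third case excludes deterministic polynomial-time algorithms without any assumption.

Each uncertain row in our instances is used at most once, so static and dynamic uncertainty coincide on them. Rewards are paid only at the last step, so discounting can be undone by rescaling. The lower bounds therefore also apply to static and discounted models. Continuity cannot simply be omitted, because the worst-case expected return is tractable with independent rows [7].

Theorem 1 shows that the nested objective solved in [1] is the only tractable one, unless P = PSPACE.

**Corollary 2 (Uniqueness of RASR-ERM).** *Let $\psi_e$ and $\psi_a$ be law-invariant, monotone, translation-equivariant, and weakly continuous risk measures on $[0,1]$-valued variables, with $\psi_e[0]=\psi_a[0]=0$. Then either $\psi_e=\psi_a=\mathrm{ERM}^\alpha$ for some $\alpha\in\mathbb R$, or planning with (1) is PSPACE-hard.*

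### 3.2 Matching Upper Bounds

Upper bounds require some computability assumptions on the criterion.

**Theorem 3 (Upper Bounds).**

1. *Suppose that $\Phi$ can be evaluated within $\varepsilon$ on explicitly listed rational distributions, in time polynomial in their size and $1/\varepsilon$. Suppose also that, for some polynomial $p$, changing every realization of $\mu$ by at most $2^{-p(1/\varepsilon)}$ in total variation changes $\Phi$ by at most $\varepsilon$. Then $\mathrm{PLAN}(\Phi)$ is in NEXP.*
2. *Suppose that $\Phi[\mu]=\Psi[\int u\,d\mu]$ for a polynomial-time computable $u:[0,1]\to[0,1]$. Suppose that $\Psi$, on $[-1,1]$-valued variables, respects second-order stochastic dominance, is Lipschitz in the supremum norm, and can be evaluated as in part 1. Then $\mathrm{PLAN}(\Phi)$ is in PSPACE.*

Part 2 covers the soft-robust objective for every efficiently computable law-invariant convex risk measure.

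**Corollary 4.** *The completeness results in Table 1 hold for all fixed risk levels in the stated ranges and all fixed confidence levels in $(0,1)$.*

| Objective | Epistemic | Aleatory | Complexity |
|---|---|---|---|
| RASR-ERM | $\mathrm{ERM}^\alpha$ | $\mathrm{ERM}^\alpha$ | P [1] |
| RASR-EVaR | one joint EVaR | one joint EVaR | P [1] |
| Entropic, $\beta>\alpha\ge0$ | $\mathrm{ERM}^\beta$ | $\mathrm{ERM}^\alpha$ | PSPACE-complete |
| Soft-robust | CVaR or EVaR | $\mathbb E$ | PSPACE-complete |
| Entropic, $\alpha>\beta\ge0$ | $\mathrm{ERM}^\beta$ | $\mathrm{ERM}^\alpha$ | NEXP-complete |
| Nested coherent | CVaR or EVaR | CVaR or EVaR | NEXP-complete |
| Percentile | VaR | $\mathbb E$ | NEXP-complete |

*Table 1: Complexity of planning under dynamic uncertainty.*

PSPACE-hardness also holds for the most familiar continuous prior.

**Proposition 5.** *Soft-robust CVaR and the entropic criterion with $\beta>\alpha\ge0$ remain PSPACE-hard when every uncertain row has two successors and an independent uniform Dirichlet distribution.*

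## 4 Reduction Framework

We first show that epistemic variance is hard to control and then transfer the hardness to general criteria. The proofs are in Appendix B.

### 4.1 Controlling Epistemic Variance

A *coin MDP* is a layered MDP in which all transitions are known except at states called *coins*. A coin $c$ has one action and two successors, marked $\pm1$, with probabilities $(1\pm\theta_c)/2$. Visiting $c$ *reads* the coin. The biases $\theta_c$ are independent and follow a fixed symmetric law on $[-1,1]$ with rational $\lambda=\mathbb E\theta_c^2>0$. We use uniform signs ($\lambda=1$), except in Proposition 5.

Under any policy, the readings along a run are independent fair signs, and Bayes' rule gives

$$
\mathbb E[\theta_c\mid\text{run}]=\begin{cases}\lambda y&\text{if }c\text{ was read with result }y,\\0&\text{if }c\text{ was not read.}\end{cases} \tag{3}
$$

A *team* consists of $k$ roles in one coin MDP. Role $i$ has a nonempty set of allowed actions at each state and a vector label $f_i(s)$ at each terminal state. Labels are rational and polynomially bounded. The value of a tuple of allowed policies is

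$$
J(\pi_1,\dots,\pi_k)=\mathbb E\,\Big\|\sum_{i=1}^k\mathbb E^{\pi_i}[f_i(S_T)\mid P]\Big\|^2 .
$$

We would like one agent to simulate the team by drawing a random role. The obstacle is that rows are independent. Two roles can read the same coin only by entering the same state, so the state cannot record the role. We resolve this by giving each role a private coin as a password.

**Lemma 6 (Removing Roles).** *Fix either minimization or maximization. Given a team and a sufficiently small inverse-polynomial $\tau>0$, one can construct in polynomial time an instance with a single unrestricted role and a number $C_0$ such that its objective $J'$ satisfies*

$$
0\ \le\ \operatorname{opt}J'-C_0-\tau^6\operatorname{opt}J\ \le\ \tau^8 .
$$

When minimizing, a role can be made to commit to a value by choosing which coin to read. When maximizing, the roles act as provers with different information. These two constructions give the following result.

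**Theorem 7 (Epistemic Variance).** *Consider coin MDPs with an output $y\in\{\pm1\}$ such that $Y^\pi=\mathbb E^\pi[y\mid P]$ is symmetric about zero for every policy. Given $v_0\ge0$ and an inverse-polynomial $\Delta>0$, distinguishing $v^\star\le v_0$ from $v^\star\ge v_0+\Delta$ is*

1. *PSPACE-hard for $v^\star=\min_\pi\mathbb E(Y^\pi)^2$;*
2. *NEXP-hard for $v^\star=\max_\pi\mathbb E(Y^\pi)^2$ when $\lambda=1$.*

### 4.2 From Variance to General Criteria

**Theorem 8 (Transfer).** *Let $\lambda=1$, and let $\Phi$ be monotone and continuous. If $\Phi$ is averse but not neutral, the minimization problem of Theorem 7 reduces to $\mathrm{PLAN}(\Phi)$. If $\Phi$ is not averse, the maximization problem does. The maximization problem also reduces to the percentile criterion.*

The proof adds a small multiple of $Y^\pi$ to a smooth background distribution. To leading order, this moves the distribution along a fixed path by an amount proportional to $\mathbb E(Y^\pi)^2$. Monotonicity absorbs the remainder into a small shift of the return. Since $\Phi$ differs at the two ends of the path, a telescoping argument finds a point at which it responds to the variance.

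## 5 Related Work

Delage and Mannor [4] proved that percentile optimization is NP-hard, and Lobo et al. [5] did the same for static soft-robust CVaR. Steimle et al. [8] proved PSPACE-hardness for history-dependent policies in multi-model MDPs. The bounds in [5, 8] already hold for a risk-neutral agent, because the unknown model persists over time. In our instances, the risk-neutral problem is an ordinary MDP, so the hardness comes from the criterion.

The closest classification results concern structure. Kupper and Schachermayer [9] characterize time-consistent risk measures, and Marthe et al. [10] characterize the functionals that dynamic programming can optimize. Benyamine et al. characterize the epistemic risk measures that admit Bellman equations [2] or uniformly optimal stationary policies [3]. These results do not exclude other algorithms. Indeed, EVaR is tractable although it is not time-consistent [1].

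Condition (2) is related to smooth ambiguity aversion [11] and to preferences over information [12]. Decomposing a spread into binary splits is a standard device in that literature [12].

Our reductions start from games against nature [13], IP = PSPACE [14], and dependency-quantified Boolean formulas [15]. Appendix C adapts the low-degree test of Babai, Fortnow, and Lund [16] and a certificate for vanishing on a cube used by Ben-Sasson and Sudan [17]. Committing to a value by choosing which secret to learn is an idea from oblivious transfer [18]. NEXP-completeness is familiar in decentralized control [19], whereas here it arises for one agent that observes its state. The PSPACE upper bound runs the Frank–Wolfe method [20] on exponentially large tables, in the spirit of [21].

## 6 Conclusion and Future Work

Under dynamic uncertainty, a monotone continuous criterion has a fully polynomial approximation scheme only if it reduces to the mean model, unless P = PSPACE. For the other standard criteria, aversion to epistemic uncertainty determines whether planning is PSPACE-complete or NEXP-complete.

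The lower bounds concern history-dependent policies and an accuracy that is part of the input. They make no claim about a fixed $\varepsilon$. We leave open the complexity of averse criteria at exponentially small accuracy, and whether NEXP-hardness persists under uniform Dirichlet priors.

## References

[1] J. L. Hau, M. Petrik, M. Ghavamzadeh, R. Russel. RASR: Risk-averse soft-robust MDPs with EVaR and entropic risk. arXiv:2209.04067, 2022.

[2] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, A. Durmus. Dynamic programming for epistemic uncertainty in Markov decision processes. ICML, 2026. arXiv:2602.03381.

[3] A. Benyamine, J. Grand-Clément, M. Petrik, M. I. Jordan, A. Durmus. On the existence of uniformly optimal policies for MDPs under epistemic uncertainty. arXiv:2612.31397, 2026.

[4] E. Delage, S. Mannor. Percentile optimization for Markov decision processes with parameter uncertainty. *Operations Research*, 2010.

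[5] E. A. Lobo, M. Ghavamzadeh, M. Petrik. Soft-robust algorithms for batch reinforcement learning. arXiv:2011.14495, 2020.

[6] H. Eriksson, C. Dimitrakakis. Epistemic risk-sensitive reinforcement learning. ESANN, 2020.

[7] G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.

[8] L. Steimle, D. Kaufman, B. Denton. Multi-model Markov decision processes. *IISE Transactions*, 2021.

[9] M. Kupper, W. Schachermayer. Representation results for law invariant time consistent functions. *Mathematics and Financial Economics*, 2009.

[10] A. Marthe, A. Garivier, C. Vernade. Beyond average return in Markov decision processes. NeurIPS, 2023.

[11] P. Klibanoff, M. Marinacci, S. Mukerji. A smooth model of decision making under ambiguity. *Econometrica*, 2005.

[12] S. Grant, A. Kajii, B. Polak. Intrinsic preference for information. *Journal of Economic Theory*, 1998.

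[13] C. Papadimitriou. Games against nature. *Journal of Computer and System Sciences*, 1985.

[14] A. Shamir. IP = PSPACE. *Journal of the ACM*, 1992.

[15] G. Peterson, J. Reif, S. Azhar. Lower bounds for multiplayer noncooperative games of incomplete information. *Computers & Mathematics with Applications*, 2001.

[16] L. Babai, L. Fortnow, C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1991.

[17] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. *SIAM Journal on Computing*, 2008.

[18] J. Kilian. Founding cryptography on oblivious transfer. STOC, 1988.

[19] D. Bernstein, R. Givan, N. Immerman, S. Zilberstein. The complexity of decentralized control of Markov decision processes. *Mathematics of Operations Research*, 2002.

[20] M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 1956.

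[21] R. Jain, Z. Ji, S. Upadhyay, J. Watrous. QIP = PSPACE. *Journal of the ACM*, 2011.

[22] I. Herstein, J. Milnor. An axiomatic approach to measurable utility. *Econometrica*, 1953.

[23] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics*, 1965.

## A Proofs of Section 3

**Proof of Theorem 1.** Given $P$, the probability of a run is a product of action probabilities and one entry of each $P_t$. By independence, $\mathbb E\mu^\pi$ is the return law in the mean model. Neutrality with a trivial $\mathcal G$ gives part 1.

The lower bounds follow from Theorems 7 and 8. Their instances are layered and have independent rows. Inserting waiting states places the uncertain rows at distinct times. ∎

**Proof of Corollary 2.** Criterion (1) is monotone and continuous, so by Theorem 1 it suffices to consider the neutral case. Then $\psi_e[\psi_a[\mu]]=\psi_a[\mathbb E\mu]$. Taking $\mu$ to be a random point mass gives $\psi_e=\psi_a=:\psi$. The same identity shows that

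$$
\psi[\nu]=\psi[\nu']\quad\Longrightarrow\quad\psi[\tfrac12\nu+\tfrac12\nu'']=\psi[\tfrac12\nu'+\tfrac12\nu''] .
$$

A complete preorder that has this property and is continuous along mixtures is represented by a mixture-linear functional $U$ [22]. The function $u(x)=U(\delta_x)$ is strictly increasing, and $u(\psi[\nu])=\int u\,d\nu$ for finitely supported $\nu$. Its range is therefore an interval, so $u$ is continuous.

By translation equivariance, $u$ and $u(\cdot+h)$ define the same certainty equivalent on $[0,1-h]$, so they are affinely related. Hence the increments of $u$ on each dyadic grid form a geometric sequence. On each such grid, $u$ agrees with an affine or exponential function, which is determined by $u(0)$, $u(1/2)$, and $u(1)$. Continuity gives $\psi=\mathrm{ERM}^\alpha$. ∎

**Proof of Theorem 3, part 1.** Rounding action probabilities to polynomially many bits changes the law of a run by an exponentially small amount, for every $P$. Thus some rounded policy is $\varepsilon/4$-optimal. Guess its table, list the distribution of $\mu^\pi$, and evaluate $\Phi$ within $\varepsilon/4$. Accept if the result is at least $v-\varepsilon/2$. Each step takes exponential time. ∎

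**Proof of Theorem 3, part 2.** Let $\eta\le1/12$ be a small constant multiple of $\varepsilon$, with $1/\eta$ an integer. Round $u(R)$ to multiples of $\eta$, which costs $O(\eta)$. Let $Z^\pi=\mathbb E^\pi[u(R)\mid P]$, and let $Z^\star$ be optimal. The set of all $Z^\pi$ is convex, since policies can be mixed. We construct a member of this set that almost dominates $Z^\star$.

*The potential.* Let $p_0=2^{-\mathrm{poly}}$ be a lower bound on the probability of each possible value of $P$. For polynomially large $L$, the convex function $\phi(y)=L^{-1}\log(1+e^{Ly})$ satisfies

$$
y_+\le\phi(y)\le(y+\eta)_++\eta p_0,\qquad 0\le\phi'\le L\phi,\qquad \phi''\le L^2\phi .
$$

Let $\zeta$ range over the $N$ multiples of $\eta$ in $[0,2]$. Enumerate all vectors $(c_\zeta)$ of powers of $1+\eta$ between $\phi(-1)$ and $2\phi(2)$. One of them satisfies

$$
\mathbb E\phi(\zeta-Z^\star)\le c_\zeta\le(1+\eta)\,\mathbb E\phi(\zeta-Z^\star)\quad\text{for all }\zeta. \tag{4}
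$$

Choose a polynomially bounded integer $d$ with $(3N)^{1/d}\le1+\eta$, and define

$$
\Gamma(Z)=\sum_\zeta\big(\mathbb E\phi(\zeta-Z)/c_\zeta\big)^d,\qquad M=dL .
$$

The function $\Gamma$ is convex. Along any segment between feasible points, it satisfies $|\Gamma'|\le M\Gamma$ and $\Gamma''\le M^2\Gamma$.

*The iteration.* From a feasible $Z$, find a deterministic policy that minimizes the linearization of $\Gamma$ within $\Gamma(Z)/4$. Move toward it with step size $\sigma=1/(4M^2)$. Convexity and Taylor's theorem give

$$
\Gamma_{\rm new}\le\Gamma+\sigma\big(\Gamma(Z^\star)-\tfrac34\Gamma\big)+\tfrac12\sigma^2M^2e^{\sigma M}\Gamma\le(1-\sigma/2)\Gamma+\sigma\Gamma(Z^\star).
$$

Initially $\Gamma\le e^M\Gamma(Z^\star)$, so $\Gamma\le3\Gamma(Z^\star)$ after $8M^3$ steps. Under (4), this is at most $3N$, and every grid point satisfies

$$
\mathbb E(\zeta-Z)_+\le(1+\eta)^2\,\mathbb E(\zeta+\eta-Z^\star)_++4\eta p_0 .
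$$

Take any $x\in[0,1]$ with $\mathbb E(x-Z)_+>0$, and a grid point $\zeta\in[x+4\eta,x+5\eta]$. Then $\mathbb E(\zeta-Z)_+\ge\mathbb E(x-Z)_++4\eta p_0$, so

$$
\mathbb E(x-Z)_+\le(1+\eta)^2\,\mathbb E(x+6\eta-Z^\star)_+\le\mathbb E(x+12\eta-Z^\star)_+ .
$$

The inequality between the outer terms is trivial when the left side vanishes. It extends to $x>1$ because both terms then have slope one. Thus $Z$ dominates $Z^\star-12\eta$ in the second order, and $\Psi[Z]\ge\Psi[Z^\star]-O(\eta)$.

For each vector $(c_\zeta)$, round the final $Z$ to multiples of $\eta$ and evaluate $\Psi$. Every final $Z$ is feasible, so the largest result is within $O(\eta)$ of the optimum.

*Space.* Each linear step maximizes $\mathbb E[w(P)Z^\pi(P)]$ for some weights $w$. Since $\Gamma\ge2^{-\mathrm{poly}}$, the weights can be rounded to a fixed polynomial number of bits. Give each complete run the value

$$
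u(R)\,\mathbb E\Big[w(P)\prod_tP_t(s_{t+1}\mid s_t,a_t)\Big].
$$

Depth-first backward induction, maximizing over actions and summing over successors, computes any entry of an optimal policy in polynomial space. Entries of earlier policies are recomputed when needed. The recursion has polynomial depth and uses polynomial space at each level. ∎

**Proof of Corollary 4.** By Jensen's inequality, ERM with a positive level, CVaR, and EVaR respect second-order dominance. They differ from the mean, so their soft-robust criteria are averse and not neutral.

For $\alpha,\beta>0$, the entropic criterion equals $-\beta^{-1}\log\mathbb E[W^{\beta/\alpha}]$, where $W=\int e^{-\alpha x}\,d\mu(x)$. For $\beta=0$, it equals $-\alpha^{-1}\mathbb E\log W$. The strict Jensen inequality shows that it is averse and not neutral when $\beta>\alpha$, and not averse when $\beta<\alpha$.

Next, let $\psi^\alpha$ be CVaR or EVaR with confidence level $\alpha$. For a finitely supported $X\ge0$, the definitions give $\psi^\alpha[X]=0$ if $\Pr(X=0)\ge1-\alpha$, and $\psi^\alpha[X]>0$ otherwise. Consider (1) with inner level $\alpha$ and outer level $\beta$, and fix $0<\eta<\min(1-\alpha,1-\beta)$. Let $\mu$ be Bernoulli with parameter $0$ with probability $\eta$, and with parameter $\alpha/(1-\eta)$ otherwise. Then $\Phi[\mathbb E\mu]=0<\Phi[\mu]$, so $\Phi$ is not averse.

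Theorem 1 now gives all the lower bounds. Theorem 3(2) applies to the averse criteria with $u(x)=x$ or $u(x)=(1-e^{-\alpha x})/(1-e^{-\alpha})$. Theorem 3(1) applies to the others, because all outer measures are Lipschitz in the supremum norm, while ERM and CVaR are Lipschitz in total variation. For EVaR, accuracy $\varepsilon$ requires only polynomially many ERM levels between $\Omega(\varepsilon)$ and $O(1/\varepsilon)$, each with Lipschitz constant $2^{O(1/\varepsilon)}$. ∎

**Proof of Proposition 5.** Use Theorem 7(1) with biases uniform on $[-1,1]$, so that $\lambda=1/3$. Let $D>0$ be small.

For CVaR, run the coin MDP with probability $D/(1+D)$, and otherwise read a new coin with bias $\theta$. Pay $(1+y)/2$ for the resulting sign $y$. The expected return given $P$ is an increasing affine function of $\theta+DY^\pi$. For $|\zeta|\le1-D$,

$$
\mathbb E(\zeta-\theta-DY^\pi)_+=\tfrac14\big((\zeta+1)^2+D^2\,\mathbb E(Y^\pi)^2\big).
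$$

The maximizer $\zeta=1-2\beta$ in the definition of CVaR lies inside this range for small $D$. Hence the objective is a known decreasing affine function of $\mathbb E(Y^\pi)^2$.

For the entropic criterion, run the coin MDP and pay a Bernoulli reward with parameter $(1+Dy)/2$. Taylor expansion and symmetry give the value $\Phi_0-cD^2\,\mathbb E(Y^\pi)^2+O(D^4)$, with constants $\Phi_0$ and $c>0$. Take $D^2$ to be a small constant multiple of $\Delta$. ∎

## B Proofs of Section 4

Runs that stop early are padded with waiting states, so that all MDPs remain layered.

**Proof of Lemma 6.** Delete the actions that no role is allowed to take. Below, $\pm$ means $+$ for maximization and $-$ for minimization. Add $k$ label coordinates with unit vectors $e_1,\dots,e_k$. The new MDP proceeds as follows.

1. Draw a role $i$ uniformly and read a new coin $p_i$, its password, with result $y$.
2. With probability $1/2$, stop with label $2ky\,e_i$. Otherwise enter the original MDP, in a state that records neither $i$ nor $y$.
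3. An audit occurs at a time $U$ that is uniform on $\{0,\dots,T\}$ and is revealed only when it occurs. This is implemented by known stopping probabilities in inserted layers.
4. If $U<T$, the run is interrupted just after the action at time $U$ is chosen. The agent names a role $j$ that allows this action, and a sign $g$. The label is $\pm2\tau^4g\,e_j$.
5. If $U=T$, the agent names any role $j$ and a sign $g$. The label is $\pm2\tau^4g\,e_j$ in the new coordinates and $2k(T+1)\tau^3f_j(S_T)$ in the old ones.

From now on, condition on entering the original MDP. Define

$$
G_l=\mathbb E[g\,\mathbf 1\{j=l\}\mid P],\qquad F=\sum_i\mathbb E[f_j(S_T)\mid P,\ \text{role }i,\ U=T].
$$

Since $\sum_l|G_l|\le1$, there is an $\epsilon'\in[0,\tau^8]$ such that

$$
J'=\sum_l\mathbb E(\theta_{p_l}\pm\tau^4G_l)^2+\tau^6\,\mathbb E\|F\|^2=k\lambda\pm2\tau^4\,\mathbb E[g\,\theta_{p_j}]+\tau^6\,\mathbb E\|F\|^2+\epsilon'. \tag{5}
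$$

Set $C_0=k\lambda\pm2\lambda\tau^4$. An agent that follows optimal team policies, names its own role, and chooses $g=y$ attains $C_0+\tau^6\operatorname{opt}J+\epsilon'$.

Now consider an arbitrary policy. Let $\eta$ be the probability, given $U=T$, that it ever takes an action forbidden to its role or names another role at the end. The policy cannot anticipate $U$, so $\Pr(j\ne i)\ge\eta/(T+1)$. Only the password $p_i$ has been read, and (3) gives

$$
\mathbb E[g\,\theta_{p_j}]\le\lambda\big(1-\eta/(T+1)\big).
$$

Repair the policy so that, starting at its first violation, it uses only allowed actions and names its own role. Let $F^\circ$ be the resulting vector. Given the password biases, the repaired policy defines allowed team policies. Hence $\mathbb E\|F^\circ\|^2$ is an average of values of $J$.

With $b=\max_{i,s}\|f_i(s)\|$, we have $\|F\|,\|F^\circ\|\le kb$ and $\mathbb E\|F-F^\circ\|\le2kb\eta$. Violations therefore improve the $\tau^6$ term of (5) by at most $4k^2b^2\eta\tau^6$, while they worsen the $\tau^4$ term by at least $2\lambda\eta\tau^4/(T+1)$. They bring no gain when $2k^2b^2(T+1)\tau^2\le\lambda$. ∎

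**Proof of Theorem 7.** Both reductions use a sequence of stages, each containing one or two coins. At each stage, a run either skips or reads one coin. After reading, it may stop in a state that records the result. All continuing runs enter the same state of the next stage.

For each coin $c$, we include a role that must read $c$ and stop. Its label can be chosen to contribute $\theta_c$ times any fixed vector. One further role contributes a constant vector. The sum in $J$ may thus contain any affine function of the biases.

*Minimization.* Consider a CNF formula with $m$ clauses whose variables are set in order. Each variable is either a fair random sign or is chosen by a player who sees the earlier values. By the public-coin protocol of [14] and the Cook–Levin reduction, it is PSPACE-hard to distinguish optimal satisfaction probability $1$ from at most $1/2$.

Give a random variable $j$ one coin $c_j$, and give a chosen variable $j$ two coins $c_{j,+}$ and $c_{j,-}$. Add a prover role that may neither skip nor stop. Its reading of $c_j$ sets a random variable, and its decision to read $c_{j,b}$ sets a chosen variable to $b$.

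After the last stage, a uniformly random clause is drawn. The prover selects one of its literals, say "variable $j$ equals $b$", and bets a sign $g$ on a coin $c$. For a random variable, the bet must be $g=b$ on $c_j$. For a chosen variable, it may be either sign on $c_{j,b}$.

By (3), the best value of $\mathbb E[g\,\theta_c\mid\text{run}]$ is $\lambda$ for a true literal and at most $0$ for a false one. The maximum of $\mathbb E[g\,\theta_c]$ is therefore $\lambda$ in the first case and at most $\lambda(1-1/(2m))$ in the second.

Let $G_l=\mathbb E[g\,\mathbf 1\{c=l\}\mid P]$ for each of the $N$ coins $l$, and choose the labels so that

$$
J=\sum_l\mathbb E(\theta_l-\sigma G_l)^2=N\lambda-2\sigma\,\mathbb E[g\,\theta_c]+\epsilon',\qquad0\le\epsilon'\le\sigma^2 .
$$

With $\sigma=\lambda/(2m)$, the two cases for $\min J$ are separated by $\sigma^2$.

*Maximization.* Take an instance of Lemma 10, with $m$ constraints. Stage $j$ has one coin, whose bias $x_j\in\{\pm1\}$ is revealed by reading it. Role $i$ may read only the coins in $D_i$, may not stop, and finally outputs a sign. Its conditional mean output $\bar a_i\in[-1,1]$ depends only on $x_{D_i}$, and every Boolean function of $x_{D_i}$ is achievable. Choose the labels so that

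$$
J=\mathbb E\sum_{(l_1,l_2,l_3)}\big[(l_1-l_2)^2+(l_2-l_3)^2+(l_1-l_3)^2\big],
$$

where the sum is over constraints and the literals are evaluated at $(x,\bar a)$.

At Boolean points, a satisfied constraint contributes $8$ and a violated one contributes $0$. By convexity, rounding each value $\bar a_i(x_{D_i})$ to a random sign with that mean does not decrease the expectation of $J$. Hence $\max J$ is either $8m$ or at most $8m-8\delta$.

*Producing the output sign.* In both cases, apply Lemma 6 with $\tau^2$ smaller than half the gap. Rescale the resulting labels to $f\in[-1,1]^K$, and let $F=\mathbb E^\pi[f(S_T)\mid P]$. At the end of a run, draw $l$ uniformly from $\{1,\dots,K\}$ and a sign $b$ with mean $f_l(S_T)$. Read a new coin indexed by $(l,b)$ and output the result. Then

$$
Y^\pi=\sum_{l,b}\theta_{l,b}\,\frac{1+bF_l}{2K},\qquad\mathbb E(Y^\pi)^2=\frac{\lambda\,(K+\mathbb E\|F\|^2)}{2K^2}.
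$$

The new biases are symmetric and independent of $F$, so $Y^\pi$ is symmetric. The gap remains inverse polynomial. ∎

**Proof of Theorem 8.** Set $\varsigma=+1$ if $\Phi$ is not averse, and $\varsigma=-1$ if it is averse but not neutral. The objects in Steps 1 and 2, and all constants below, depend only on $\Phi$.

*Step 1: a binary split.* There are $\mu$ and $\mathcal G$ with $\varsigma\Phi[\mu]>\varsigma\Phi[\mathbb E[\mu\mid\mathcal G]]$. Round returns to a fine grid containing $0$ and $1$, and mix in a little of the uniform law on that grid. Both operations commute with conditional expectation, and continuity preserves the strict inequality.

Let $\mathcal G'$ be generated by a fine rounding of $\mathbb E[\mu\mid\mathcal G]$. Let $\mathcal G''$ be generated by $\mathcal G'$ and a fine rounding of $\mu$. These $\sigma$-algebras are finite, and the strict inequality holds between $\mathbb E[\mu\mid\mathcal G'']$ and $\mathbb E[\mu\mid\mathcal G']$. Pass from $\mathcal G''$ to $\mathcal G'$ by merging two atoms at a time. At least one merge strictly decreases $\varsigma\Phi$.

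This merge provides a weight $w>0$, a finitely valued random law $\mu_0$, a strictly positive probability vector $q$, a zero-sum vector $\xi$, and a two-valued centered variable $X^\ast$ with the following property. Define

$$
\mu(X,z)=\begin{cases}\mu_0&\text{with probability }1-w,\\ q+X\xi+z(\delta_1-\delta_0)&\text{with probability }w.\end{cases}
$$

Then $\varsigma\Phi[\mu(X^\ast,0)]>\varsigma\Phi[\mu(0,0)]$.

By continuity, all these data can be taken rational. Rescale $\xi$ and $X^\ast$ so that $\|\xi\|_1\le1$ and $q\pm\xi\ge0$. Choose a closed rational interval $I$ containing the values of $X^\ast$ in its interior, and $z_0>0$, such that the displayed vector is strictly positive for $X\in I$ and $|z|\le z_0$.

*Step 2: a smooth path.* Convolve both $\delta_0$ and the law of $X^\ast$ with the same narrow, symmetric, rational piecewise-polynomial $C^1$ density. Mix each result with the same small amount of the uniform law on $I$. Call the resulting densities $\rho_0$ and $\rho_1$.

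For $t\in[0,1]$, let $X_t$ have density $\rho_t=(1-t)\rho_0+t\rho_1$ and distribution function $F_t$. These densities are bounded above and away from zero on $I$. Define

$$
H(t,z)=\varsigma\,\Phi[\mu(X_t,\varsigma z)] .
$$

If the smoothing is small enough, then

$$
H\text{ is continuous and }H(1,0)>H(0,0). \tag{6}
$$

The function $u(x)=\int(x-y)_+\,(\rho_1-\rho_0)(y)\,dy$ is $C^3$, vanishes near the ends of $I$, and is nonnegative by Jensen's inequality. Moreover, $F_t=F_0+tu'$. Since $u\ge0$, the laws of $X_t$ increase in the convex order, so any two have a martingale coupling [23]. When $\varsigma=-1$, aversion therefore makes $H$ nondecreasing in $t$.

For the percentile criterion, take $\varsigma=w=1$, $q=(\delta_0+\delta_1)/2$, $\xi=(\delta_1-\delta_0)/2$, and $I=[-1/2,1/2]$. Choose $X^\ast$ with $\Pr(X^\ast>0)>\beta$. Then $H(t,z)=\frac12+\frac12F_t^{-1}(1-\beta)+z$ satisfies (6). For $\varsigma=1$, the rest of the proof uses only (6) and monotonicity.

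*Step 3: the instances.* Fix a rational $c>0$ with $cu\le\rho_t$ for all $t$. For a small rational $D>0$, let $\kappa=cD^2/2$. Given $t\le1-\kappa$, draw $(X,A)$ with $A\in\{0,1\}$, so that $X$ has density $\rho_t$ and has subdensity $cu$ on $\{A=1\}$. Let $\tilde X$ be $X$ rounded toward zero to a multiple of $\kappa^2$.

The instance with parameters $(t,z)$ starts with a single action whose row is uncertain. With probability $1-w$, this row leads directly to returns with law $\mu_0$. Otherwise, it puts mass $DA$ on entering the given coin MDP and assigns the masses

$$
(1-DA)\,q+\tilde X\xi+\varsigma z(\delta_1-\delta_0)
$$

directly to returns. These masses are nonnegative for small $D$. An output $y$ of the coin MDP leads to a return with law $q+y\xi$.

The first row has $O(\kappa^{-2})$ possible values, with rational probabilities that can be computed in polynomial time. A run that enters the coin MDP does not observe $X$, so $Y^\pi$ is independent of $(X,A)$. Thus $\mu^\pi$ is distributed as $\mu(\tilde X+DAY^\pi,\varsigma z)$.

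Write $v_\pi=\mathbb E(Y^\pi)^2$. By Taylor's theorem and the symmetry of $Y^\pi$,

$$
\Pr(X+DAY^\pi\le x)=F_t(x)+c\,\mathbb E\int_x^{x-DY^\pi}u(y)\,dy=F_{t+\kappa v_\pi}(x)+O(\kappa^2),
$$

uniformly in $x$, $t$, and $\pi$. Rounding $X$ adds another $O(\kappa^2)$.

For small $D$, both laws are supported in $I$, where $\rho_{t+\kappa v_\pi}$ is bounded away from zero. The quantile coupling therefore keeps $\tilde X+DAY^\pi$ and $X_{t+\kappa v_\pi}$ within $B=C\kappa^2$ of each other, for a constant $C$. Since $\|\xi\|_1\le1$, a change of at most $B$ in the first argument of $\mu$ is stochastically dominated by adding $B$ to the second. Monotonicity gives

$$
H(t+\kappa v_\pi,z-B)\ \le\ \varsigma\Phi[\mu^\pi]\ \le\ H(t+\kappa v_\pi,z+B). \tag{7}
$$

Let $V(t,z)$ be $\varsigma$ times the optimal value of this instance. For $t\in[0,1]$, let $V_0(t,z)$ be the same quantity with $A$ replaced by $0$. After increasing $C$, the same coupling argument gives

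$$
H(t,z-B)\le V_0(t,z)\le H(t,z+B),\qquad H(t,z)\le H(t',z+B)\ \text{ if }|t-t'|\le\kappa^2. \tag{8}
$$

We also have

$$
H(t+\kappa v^\star,z-B)\ \le\ V(t,z)\ \le\ \max_{0\le v\le v^\star}H(t+\kappa v,z+B). \tag{9}
$$

For $\varsigma=1$, this follows from (7) with $v^\star=\max_\pi v_\pi$. For $\varsigma=-1$, we have $V=\min_\pi\varsigma\Phi[\mu^\pi]$ and $v^\star=\min_\pi v_\pi$, and we also use that $H$ is nondecreasing in $t$.

*Step 4: the test.* Choose $D$ so that $\kappa$ is of order $\Delta$ and $\kappa/\Delta$ is below a sufficiently small constant. Let $t\le1-\kappa$ and $t'$ range over nonnegative multiples of $\kappa^2$, and let $z$ range over multiples of $B$ in $[0,z_0/2]$. Define

$$
d(t,z)=V(t,z)-\max_{t\le t'\le t+\kappa v_0}V_0(t',z+3B),
$$

where we may assume $v_0\le1$. If $v^\star\le v_0$, then (8) and (9) give $d(t,z)\le0$ everywhere on the grid.

Suppose that $v^\star\ge v_0+\Delta$ and yet $d\le\kappa^2$ everywhere. Start from $t_0=1-\kappa$. Given $t_n\ge\kappa$, round $t_n-\kappa v^\star$ down to a grid point $t$, and let $z=(6n+2)B$. By (8) and (9), there is a grid point $t_{n+1}\le t+\kappa v_0\le t_n-\kappa\Delta$ such that

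$$
H(t_n,6nB)\le H(t+\kappa v^\star,z-B)\le V(t,z)\le H\big(t_{n+1},6(n+1)B\big)+\kappa^2 .
$$

After $n\le1/(\kappa\Delta)$ steps, we reach $t_n<\kappa$. Throughout, $z=O(\kappa/\Delta)$ stays in range. Summing the inequalities gives

$$
H(1-\kappa,0)\le H(t_n,6nB)+\kappa/\Delta,\qquad 6nB\le6C\kappa/\Delta .
$$

This contradicts (6) when $\kappa/\Delta$ is small enough.

Hence $\max d$ is at most $0$ in one case and exceeds $\kappa^2$ in the other. Polynomially many calls to $\mathrm{PLAN}(\Phi)$ determine all the required values of $V$ and $V_0$ within $\kappa^2/5$, which distinguishes the two cases. ∎

## C Technical Lemmas

This appendix derives the form of MIP = NEXP that we need, in which every prover sees a subset of the random bits. The arguments follow [16, 17].

Call a polynomial *cubic* if it has degree at most three in each variable. For a function $f:\mathbb F^r\to\mathbb F$, call an axis-parallel line *bad* if the restriction of $f$ to it is not cubic. Let $\eta(f)$ be the sum, over the $r$ directions, of the fraction of bad lines.

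**Lemma 9.** *Let $|\mathbb F|=q\ge1000r$ and $\eta(f)\le(1-3/q)^r/50$. Then $f$ differs from some cubic polynomial on at most a fraction $2(\eta(f)+3r/q)$ of the points.*

*Proof.* We use induction on $r$. The case $r=0$ is trivial. The slices with fixed $x_r$ have average $\eta$ at most $\eta(f)$, so at least four of them have $\eta\le\eta(f)/(1-3/q)$. By induction, each of these four is within $0.05$ of a cubic polynomial. Interpolate in $x_r$ to obtain a cubic polynomial $p$, and let $E=\{f=p\}$.

The set $E$ contains every good line in direction $r$ on which $f=p$ at the four slices. Hence $\Pr(E)\ge1-0.02-0.2>1/2$. In any direction, a good line is either contained in $E$ or meets it in at most three points. The Efron–Stein inequality then gives $\Pr(E)(1-\Pr(E))\le\eta(f)+3r/q$. ∎

**Lemma 10.** *Consider sets $D_1,\dots,D_k\subseteq\{1,\dots,n\}$ and not-all-equal constraints on triples of literals in $x\in\{\pm1\}^n$, $a\in\{\pm1\}^k$, and the constant $1$. For an inverse-polynomial $\delta>0$, it is NEXP-hard to distinguish the following cases.*

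1. *Some functions $a_i(x_{D_i})$ satisfy all constraints for every $x$.*
2. *All such functions violate some constraint for at least a fraction $\delta$ of the values of $x$.*

*Proof.* It is NEXP-complete to decide whether Boolean functions $a_i(x_{D_i})$ can satisfy a given 3-CNF formula for all $x\in\{0,1\}^n$ [15]. Let the formula have $m$ clauses, and put $N=k+mn$. Take a field $\mathbb F$ of size $q=2^\ell\in[1000nN,2000nN]$, and let $\delta=q^{-2}$. For a clause $c$, let $\varphi_c(x,a)$ be the product of $1-l$ over its literals $l$.

The new random variables are the bits of a point $x\in\mathbb F^n$. The new functions give the bits of the following objects:

- values $a_i(x_{D_i})\in\mathbb F$ and $h_{c,j}(x)\in\mathbb F$, for all $i$, all clauses $c$, and all $j\le n$;
- for each of these $N$ functions $f$, with dependency set $D$, and each $j\in D$, a univariate cubic polynomial that depends only on $x_{D\setminus\{j\}}$.

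The test accepts $x$ if each univariate polynomial, evaluated at $x_j$, equals the corresponding value of $f$, and if

$$
\varphi_c(x,a(x))=\sum_jx_j(x_j-1)\,h_{c,j}(x)\qquad\text{for every clause }c. \tag{10}
$$

If the formula has a solution, use the multilinear extensions of the $a_i$. The left side of (10) is then cubic and vanishes on $\{0,1\}^n$. Successive division by $x_j(x_j-1)$ gives cubic polynomials $h_{c,j}$ and a zero remainder. The test therefore always accepts.

Conversely, suppose that the test rejects with probability less than $\delta$. Every bad line contains a rejected point, so each of the $N$ functions has $\eta\le nq\delta=n/q$. By Lemma 9, each is within $8n/q$ of a cubic polynomial in the same variables. These polynomials satisfy (10) with probability at least $1-\delta-8nN/q>1/2$.

Both sides of (10) have total degree at most $9n$, so the Schwartz–Zippel lemma shows that (10) holds identically. On $\{0,1\}^n$, every clause then has a literal equal to $1$. Replacing any non-Boolean values of the $a_i$ by $0$ gives a solution of the original formula.

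Finally, the test is a polynomial-size circuit. The standard reduction expresses its acceptance by not-all-equal constraints, using auxiliary variables that may depend on all of $x$. ∎
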